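\documentclass[12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\Var}{Var}

\title{The high-dimensional limit of the expected dispersion\\
and its phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest volume of an axis-parallel box in $[0,1]^d$ that avoids a given
point set is called the dispersion of the set. Let $N(\eps,d)$ be the least
number of independent uniform points whose expected dispersion is at most
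$\eps$. Hinrichs, Krieg, Kunsch and Rudolf showed that $N(\eps,d)$ has order
$d$ for fixed $\eps$. We prove that $N(\eps,d)/d$ converges as $d\to\infty$
for every fixed $\eps\in(0,1)$. The limit equals $\frac2\eps\log\frac1\eps$ if
$\eps\ge\e^{-1/3}$, and it is strictly smaller if $\eps<\e^{-1/3}$. As
$\eps\to0$, the limit is
$\frac2\eps(\log\log\frac1\eps+\log\log\log\frac1\eps+1+o(1))$. This expansion
comes from a two-sided estimate for the expected dispersion of $n$ points that
holds for all $n\ge3d$.
\end{abstract}

\noindent{\bf Classification. Primary: 60D05; Secondary: 52B55, 60C05, 65Y20.}

\section{Introduction and main results}

For $x_1,\dots,x_n\in[0,1]^d$, call a box $B\subseteq[0,1]^d$ \emph{empty} if
none of the $x_i$ lies in it. Here a box is a product of $d$ intervals.
Writing $\lambda_d$ for the volume, the dispersion of the points is
\[
 \disp(x_1,\dots,x_n):=\sup\{\lambda_d(B)\mid B\text{ is an empty box}\}.
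\]
Let $X_1,X_2,\dots$ be independent and uniformly distributed in $[0,1]^d$. Our
subject is the expected dispersion and its inverse,
\[
 \cE(n,d):=\E\disp(X_1,\dots,X_n),\qquad
 N(\eps,d):=\min\{n\in\N\mid\cE(n,d)\le\eps\}.
\]

Much is known about optimally placed points. For fixed small $\eps$, the number
of points needed to reach dispersion $\eps$ has order $\log d$, see
\cite{AHR17,So18}. Other regimes are treated in \cite{AL24,BC22}, and Wengiel
\cite{We26} recently determined this number up to a factor $O(\log d)$ for all
$d\ge2$ and $\eps\le1/4$. Random points behave differently. Hinrichs, Krieg,
Kunsch and Rudolf \cite[Theorem~1.1]{HKKR20} proved that, for $n>d$,
\begin{equation}\label{eq:HKKR}
 \max\Big\{\frac{\log n}{9n},\frac d{2\e n}\Big\}
 \le\cE(n,d)\le\frac{9d}n\log\frac{\e n}d .
\end{equation}
Following work of Litvak \cite{Li21}, Litvak and Livshyts \cite{LL22} showed
that for $d\ge2$ and $n\ge4d$ the dispersion is at most
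$C(\log n+d\log\log(n/d))/n$ with high probability. For fixed $d$ it is almost
surely asymptotic to $(\log n)/n$, see \cite{DEMR88}. Table~\ref{tab} lists
the resulting sample sizes.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Number of points & Remarks\\
\midrule
\cite{HKKR20} & $c\,\eps^{-1}(d+\log\frac1\eps)$ & necessary in expectation\\
\cite{HKKR20}, cf.\ \cite{Ru18} & $C\,\eps^{-1}d\log\frac1\eps$
 & sufficient in expectation\\
\cite{Li21} & $C\,\eps^{-1}(d\log\log\frac1\eps+\log d\,\log\frac1\eps)$
 & sufficient with high probability\\
\cite{LL22} & $12\e\,\eps^{-1}(4d\log\log\frac8\eps+\log\frac1\eps)$
 & sufficient with high probability\\
\bottomrule
\end{tabular}
\caption{Earlier bounds on the number of independent uniform points needed for
dispersion $\eps$, for $d\ge2$ and $\eps<1/(9\e)$. The constants $c,C>0$ are
absolute.}
\label{tab}
\end{table}

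For fixed $\eps$ these results place $N(\eps,d)$ between two multiples of $d$.
They do not say whether there is a constant of proportionality, or what it is.
The question concerns the regime where $n/d$ stays bounded, and our main result
describes this regime. Let $W$ be Lambert's function, so that
$W(\alpha)\e^{W(\alpha)}=\alpha$, and put
\[
 \alpha_c:=\tfrac13\e^{1/3}=0.4652\ldots
\]

\begin{thm}\label{thm:limit}
There is a continuous, strictly decreasing bijection
$\Phi\colon(0,\infty)\to(0,1)$ such that
\[
 \cE(n,d)\to\Phi(\alpha)\qquad\text{whenever }d\to\infty\text{ and }
 \frac n{2d}\to\alpha\in(0,\infty).
\]
It satisfies
\[
 \Phi(\alpha)=\e^{-W(\alpha)}\quad\text{for }\alpha\le\alpha_c,
 \qquad\qquad
 \Phi(\alpha)<\e^{-W(\alpha)}\quad\text{for }\alpha>\alpha_c .
\]
In particular, $\Phi$ is not analytic at $\alpha_c$.
\end{thm}

We have no closed formula for $\Phi$ beyond $\alpha_c$. Its behavior for large
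$\alpha$ follows from our second result, in which $d$ is arbitrary.

\begin{thm}\label{thm:uniform}
There is an absolute constant $C$ with the following property. Let $d\ge1$ and
$n\ge3d$, and let $\tau>1$ solve $\tau-\log\tau=1+\log\log(n/d)$. Then
\[
 \Big|\cE(n,d)-\frac{2d\,\tau}n\Big|\le\frac Cn\Big(\frac d\tau+\log n\Big).
\]
\end{thm}

Thus, if $n/d\to\infty$ and $d/\log n\to\infty$, then
\begin{equation}\label{eq:three}
 \cE(n,d)=\frac{2d}n\Big(\log\log\frac nd+\log\log\log\frac nd+1+o(1)\Big).
\end{equation}
For the inverse function the two theorems give the following.

\begin{cor}\label{cor}
For every $\eps\in(0,1)$ the limit
$N_\infty(\eps):=\lim_{d\to\infty}N(\eps,d)/d$ exists. We have
\[
 N_\infty(\eps)\le\frac2\eps\log\frac1\eps,
 \qquad\text{with equality if and only if }\eps\ge\e^{-1/3},
\]
and
\[
 N_\infty(\eps)=\frac2\eps\Big(\log\log\frac1\eps+\log\log\log\frac1\eps
 +1+o(1)\Big)\qquad\text{as }\eps\to0 .
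\]
\end{cor}

To prove Theorem~\ref{thm:limit} we view an empty box as a solution of a
covering problem: each point has to be cut off by one of the $2d$ faces. A
comparison lemma shows that the optimal cost is subadditive, which gives the
limit. The upper bound on $\Phi$ comes from interpolating between this problem
and $2d$ independent one-dimensional problems, which are solved by classical
queueing formulas. Above $\alpha_c$ a small perturbation of the interpolation
improves the bound. Below $\alpha_c$ a local algorithm attains it.
Theorem~\ref{thm:uniform} rests on the first two moments of the number of
maximal empty boxes.

The proofs occupy Sections~\ref{sec:limit} and~\ref{sec:uniform}. Several of
the methods originate in the theory of spin glasses and random graphs.
Section~\ref{sec:notes} names the sources and lists what remains open.

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

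\subsection{Poisson samples}

For a function $G$ of a Poisson process $\Pi$ with intensity measure $\nu$,
write $\nabla_zG=G(\Pi\cup\{z\})-G(\Pi)$. We use three standard facts from
\cite[Chapters 4, 18, 19]{LP17}:
\begin{itemize}
\item the Mecke formula
$\E\sum_{z\in\Pi}g(z,\Pi)=\int\E g(z,\Pi\cup\{z\})\,\nu(\mathrm dz)$, and its
analogue for tuples of distinct points;
\item the Poincar\'e inequality $\Var G\le\E\int(\nabla_zG)^2\,\nu(\mathrm dz)$;
\item for intensity $s\nu$ with $\nu$ finite, the formula
$\frac{\mathrm d}{\mathrm ds}\E G=\int\E\nabla_zG\,\nu(\mathrm dz)$.
\end{itemize}

Let $D_{n,d}$ be the dispersion of a Poisson process of intensity $n$ on
$[0,1]^d$. Let $D^*_{n,d}$ be the largest volume of an empty \emph{anchored}
box $\prod_j[0,u_j)$ for the same process.

\begin{lem}\label{lem:poisson}
For $n,d\in\N$ we have $|\E D_{n,d}-\cE(n,d)|\le\sqrt{2/n}\;\cE(n,d)$.
\end{lem}

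\begin{proof}
Among $k+1$ points, cut the cube at the largest first coordinate, whose mean is
$\frac{k+1}{k+2}$. The other $k$ points are uniform in the lower part. Hence
$(k+1)\cE(k,d)$ is nondecreasing in $k\ge0$. Since $\cE(k,d)$ is nonincreasing,
\[
 |\cE(k,d)-\cE(n,d)|\le\frac{|k-n|}{k+1}\,\cE(n,d).
\]
If $k$ is Poisson with mean $n$, then $\E(k-n)^2=n$ and $\E(k+1)^{-2}\le2/n^2$.
The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lem}\label{lem:conc}
Let $D$ be $D_{n,d}$ or $D^*_{n,d}$, and let $\eps\in(0,1)$. If
$\P(D\ge\eps)\ge\e^{-K}$, then $\E D\ge\eps\,(1-2\sqrt{Kn\eps}/d)$.
\end{lem}

\begin{proof}
Wu's logarithmic Sobolev inequality \cite{Wu00} has the following consequence,
see \cite[Section~3]{BP16}. If $G$ is bounded, $\nabla_zG\le0$ and
$\int(\nabla_zG)^2\,\nu(\mathrm dz)\le v$, then
$\P(G\ge\E G+r)\le\e^{-r^2/(2v)}$ for $r\ge0$.

Let $G=\min\{D,\eps\}$ and take an empty box $B$ of volume $G$, anchored if
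$D=D^*_{n,d}$. A new point $z\notin B$ does not change $G$. A point $z\in B$
can be excluded by lowering one upper face of $B$. If $z$ is uniform in $B$,
the best choice of face loses a fraction of the volume that is the minimum of
$d$ independent uniform variables. Its second moment is at most $2/d^2$. So we
may take $v=2n\eps^3/d^2$, and $r=\eps-\E G$ gives the claim.
\end{proof}

The next lemma says that a family of sets with smaller intersections is more
likely to have an empty member.

\begin{lem}\label{lem:compare}
Let $\Pi,\Pi'$ be Poisson processes with finite intensity measures $\nu,\nu'$,
possibly on different spaces. Let $(A_x)$ and $(A'_x)$ be families of
measurable sets with the same countable index set. If
$\nu(\bigcap_{x\in I}A_x)\le\nu'(\bigcap_{x\in I}A'_x)$ for every finite
$I\ne\emptyset$, then
\[
 \P(\exists x\colon A_x\cap\Pi=\emptyset)\ge
 \P(\exists x\colon A'_x\cap\Pi'=\emptyset).
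\]
\end{lem}

\begin{proof}
We may assume that the index set is finite. By adding an atom outside all the
sets, we may also assume that $\nu$ and $\nu'$ have the same total mass.
Condition on the number of points, and replace the points of $\Pi$ by points of
$\Pi'$ one at a time. Say that a point \emph{kills} $x$ if it lies in $A_x$ or
in $A'_x$, according to its type. In one replacement, let $I$ be the set of
indices not killed by the other points. If $I\ne\emptyset$, then no index
survives exactly if the point in question kills all of $I$. By assumption, the
replacement does not make this less likely.
\end{proof}

We apply the lemma to families of boxes defined by a strict lower bound on the
volume. Restricting to rational parameters makes these families countable.

\subsection{Existence of the limit}

We begin with anchored boxes in dimension $m$. The map $u\mapsto-m\log u$,
applied in each coordinate, turns the Poisson process of intensity $\alpha m$
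into a process $\Pi_\alpha$ whose points have independent exponential
coordinates of mean $m$. An anchored box of volume $\e^{-|x|/m}$ becomes an
orthant
\[
 Q_x=\{\xi\mid\xi_j>x_j\text{ for all }j\},\qquad x\in[0,\infty)^m,
\]
where $|x|=\sum_j|x_j|$. Say that $x$ \emph{covers} $\xi$ if $\xi_j\le x_j$ for
some $j$. For a point set $\Pi$ let $H(\Pi)$ be the least $|x|$ such that $x$
covers all its points. Then
\[
 D^*_{\alpha m,m}=\e^{-H(\Pi_\alpha)/m},\qquad\text{and we put}\qquad
 h_m(\alpha):=\frac1m\,\E H(\Pi_\alpha).
\]

\begin{lem}\label{lem:h}
The limit $h(\alpha)=\lim_mh_m(\alpha)$ exists, is continuous, and satisfies
$h(\alpha)\le\alpha$. If $0<\alpha<\beta$ and $h(\beta)>0$, then
$h(\alpha)<h(\beta)$. If $m\to\infty$ and $n/m\to\alpha$, then
$D^*_{n,m}\to\e^{-h(\alpha)}$ in probability.
\end{lem}

\begin{proof}
A finite intersection of orthants is an orthant. For Poisson processes on
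$(0,\infty]^m$, Lemma~\ref{lem:compare} therefore gives
\begin{equation}\label{eq:order}
 \nu(Q_x)\le\nu'(Q_x)\ \text{ for all }x
 \quad\Longrightarrow\quad\E H(\Pi)\le\E H(\Pi').
\end{equation}
Let $m=m'+m''$ and split $x=(x',x'')$ accordingly. By convexity,
\[
 \alpha m\,\e^{-|x|/m}\le\alpha m'\e^{-|x'|/m'}+\alpha m''\e^{-|x''|/m''}.
\]
The right side belongs to two independent problems in dimensions $m'$ and
$m''$, where the unused coordinates of each point are set to $\infty$. Hence
$mh_m$ is subadditive, and $h_m$ converges.

Clearly $H(\Pi)\le H(\Pi\cup\Pi')\le H(\Pi)+H(\Pi')$. A single point costs
$\min_j\xi_j$, which is exponential with mean one. So $h_m$ is nondecreasing
and $1$-Lipschitz with $h_m(0)=0$, and the Poincar\'e inequality gives
$\Var H(\Pi_\alpha)\le2\alpha m$. This proves everything except the strict
monotonicity.

For $\delta>0$ put $\gamma=\alpha(\alpha/\beta)^{1/(2\delta)}$. Then
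\[
 \alpha\e^{-u}\le\beta\e^{-(1+\delta)u}+\gamma\e^{-u/2}\qquad(u\ge0),
\]
since the first term suffices for $u\le\delta^{-1}\log(\beta/\alpha)$ and the
second for larger $u$. Apply \eqref{eq:order} with $\Pi'$ the union of
independent copies of $(1+\delta)^{-1}\Pi_\beta$ and $2\Pi_\gamma$. This gives
$h(\alpha)\le h(\beta)/(1+\delta)+2\gamma$. As $\gamma=o(\delta)$ for
$\delta\to0$, the claim follows.
\end{proof}

General boxes in dimension $d$ behave like anchored boxes in dimension $2d$.

\begin{lem}\label{lem:anchor}
For all $n,d,\eps$ we have $\P(D_{n,d}>\eps)\ge\P(D^*_{n,2d}>\eps)$. If
$d\to\infty$ and $n/(2d)\to\alpha$, then $D_{n,d}\to\e^{-h(\alpha)}$ in
probability.
\end{lem}

\begin{proof}
Pair the anchored box with side lengths $u_1,v_1,\dots,u_d,v_d$ with the box
$\prod_i(u_i(1-v_i),u_i)$, which has the same volume. An intersection of
finitely many intervals $(u(1-v),u)$ has length at most $(\min u)(\min v)$. So
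the first claim follows from Lemma~\ref{lem:compare}.

It remains to show that $\P(D_{n,d}>\eps)\to0$ if $\e^{-h(\alpha)}<\eps<1$.
Choose a small rational $\delta>0$ such that, with $\kappa=1/(1-2\delta)$,
\[
 \eps':=((1-\delta)\eps)^\kappa>\e^{-h(\alpha)}.
\]
A box of volume greater than $\eps$ has at most
$k=\lceil\delta^{-1}\log(1/\eps)\rceil$ sides shorter than $1-\delta$. Take a
set $J$ of $k$ coordinates that includes these, and round the sides in $J$
inwards to a fine grid depending only on $\eps$ and $\delta$. We see that the
box contains a box of volume greater than $(1-\delta)\eps$ of the form
\begin{equation}\label{eq:form}
 B_J\times\prod_{i\notin J}(a_i,1-b_i),\qquad0\le a_i,b_i\le\delta,
\end{equation}
where there are $O(d^k)$ possibilities for the pair $(J,B_J)$.

Fix this pair. Associate with \eqref{eq:form} the anchored box in dimension
$2d$ with side lengths $\lambda_k(B_J)$ and $\e^{-\kappa a_i},\e^{-\kappa b_i}$
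for $i\notin J$, the remaining sides having length one. For $0\le s\le2\delta$
we have $(1-s)^\kappa\le\e^{-\kappa s}\le1-s$. By the first inequality the
anchored boxes have volume at least $\eps'$. By the second, their intersections
are no larger than those of the boxes \eqref{eq:form}. Lemma~\ref{lem:compare}
and a union bound give
\[
 \P(D_{n,d}>\eps)\le O(d^k)\,\P(D^*_{n,2d}\ge\eps').
\]
If the left side did not tend to zero, Lemma~\ref{lem:conc} with $K=O(\log d)$
would give $\limsup\E D^*_{n,2d}\ge\eps'$. This contradicts Lemma~\ref{lem:h}.
\end{proof}

By Lemmas~\ref{lem:poisson} and~\ref{lem:anchor}, the limit in
Theorem~\ref{thm:limit} exists and equals $\Phi=\e^{-h}$. Our task is now to
compare $h$ with $W$.

\subsection{A one-dimensional problem}

Let $(\xi_i)$ be a Poisson process of rate $\alpha$ on $(0,\infty)$. At $\xi_i$
place a \emph{reward} $\eta_i$. The rewards are independent copies of a
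variable $\eta\ge0$ with exponentially decaying tail and $\alpha\E\eta<1$. For
$x,\xi,y\ge0$ define
\begin{equation}\label{eq:S}
\begin{aligned}
 S(x)&=\sum_{\xi_i\le x}\eta_i-x, & M&=\sup_{x\ge0}S(x),\\
 c(\xi)&=M-\sup_{x\ge\xi}S(x),\qquad & \ell(y)&=\max\{x\mid S(x)\ge M-y\}.
\end{aligned}
\end{equation}
Thus $S(x)$ is the profit of a face that moves to depth $x$, and $c(\xi)$ is
its loss if it is forced to reach $\xi$. Note that $0\le c(\xi)\le\xi$, and
that $c(\xi)\le y$ exactly if $\xi\le\ell(y)$. By Chernoff's bound, the time
\[
 T(y)=\max\{x\mid S(x)\ge-y\}\ge\ell(y)
\]
and the number of rewards in $[0,T(y)]$ have finite moments of all orders.

\begin{lem}\label{lem:queue}
With $a=1-\alpha\E\eta$ we have
\[
 \E M=\frac{\alpha\E\eta^2}{2a},\qquad
 \E\ell(y)=\frac{\alpha\E\eta^2}{2a^2}+\frac ya .
\]
The process $\ell(y)-\ell(0)$ has stationary independent increments, and its
variance is $y\,\alpha\E\eta^2/a^3$.
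\end{lem}

\begin{proof}
Read from right to left, $V(\xi)=\sup_{x\ge\xi}S(x)-S(\xi)$ jumps up by
$\eta_i$ at $\xi_i$ and otherwise decreases at unit speed while it is positive.
So $V$ is the stationary workload of an M/G/1 queue. By
\cite[Chapter~5]{Kl75}, the mean workload is $\alpha\E\eta^2/(2a)$, and a busy
period $B$ satisfies $\E B=\E\eta/a$ and $\E B^2=\E\eta^2/a^3$. Since $M=V(0)$,
the first formula follows.

Busy periods and exponential idle periods of mean $1/\alpha$ form a stationary
alternating renewal process, whose law is the same in both directions. The
quantity $c(\xi)$ is the idle time in $[0,\xi]$. Therefore $\ell(0)$ is the
residual busy period at $0$, which has mean $\frac12\E B^2/(1/\alpha+\E B)$.
Moreover, $\ell(y)-\ell(0)-y$ is a compound Poisson process with rate $\alpha$
and jumps distributed as $B$. This gives the remaining claims.
\end{proof}

From now on we write
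\[
 w=W(\alpha),\qquad b=1+w,\qquad F(y)=\e^{-w-by}\quad(y\ge0).
\]
Note that $\alpha\e^{-w}=w$, and that $\alpha=\alpha_c$ means $w=1/3$. Suppose
that $\P(\eta>y)=F(y)$, so that $\eta$ has an atom at zero. Then $a=1/b$, and
Lemma~\ref{lem:queue} becomes
\begin{equation}\label{eq:fixed}
 \E M=\frac wb,\qquad\E\ell(y)=w+by=-\log F(y),\qquad
 \Var(\ell(y)-\ell(0))=2wb\,y .
\end{equation}

\subsection{The upper bound}

An upper bound for $\Phi$ is a lower bound for $h$. We first prove a family of
such bounds that contains $h\ge W$. Then we show that the family contains a
better bound if $\alpha>\alpha_c$.

\subsubsection{An interpolation inequality}

Let $\phi\ge0$ be smooth with compact support in $(0,\infty)$, and let $\eta$
have tail $F$. Let $\sigma>0$ and $\delta\ge0$ be so small that $\phi$ vanishes
on $[0,2\sigma]$, that $\alpha(\E\eta+\sigma)<1$, and that $\delta\phi\le bF$.
We \emph{mark} a reward $\eta$ with probability $\delta\phi(\eta)/(bF(\eta))$,
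so that marked rewards have density $\delta\phi$. The \emph{perturbed} reward
is $\eta'=\eta+\zeta$ if $\eta$ is marked and $\eta'=\eta$ otherwise. Here
$\zeta=\pm\sigma$ with an independent fair sign for each reward. We write
$\E_\zeta$ for the average over the signs alone, and $M'$ for the maximum in
\eqref{eq:S} with perturbed rewards.

Let $\Gamma_1<\Gamma_2<\dots$ be an independent Poisson process of rate one on
$(0,\infty)$, and put $\Delta_k=\log(\Gamma_k/\Gamma_1)$. For a bounded random
variable $Y$ with independent copies $Y_k$, set
$\overline Y=\min_k(\Delta_k+Y_k)$. The points $\Gamma_k\e^{Y_k}$ form a
Poisson process of rate $\E\e^{-Y}$. Hence
\begin{equation}\label{eq:bar}
 -\log\E\e^{-Y}=\E\overline Y .
\end{equation}
Let $\tilde\zeta$ take the values $\pm\sigma$ with probabilities
$\e^{\pm\sigma}/(2\cosh\sigma)$, and let
$\zeta^*=\min_k(\Delta_k+\tilde\zeta_k)\in[-\sigma,\sigma]$. Define
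$\tilde\eta$ and $\eta^*$ like $\eta'$, with $\tilde\zeta$ and $\zeta^*$ in
place of $\zeta$. Fix $\eta$ and its mark, and let $Y$ be independent of the
signs. Then
$\E\e^{(\eta'-Y)_+}=\E\e^{-\min\{\tilde\eta,Y\}}/\E\e^{-\tilde\eta}$, so two
applications of \eqref{eq:bar} give
\begin{equation}\label{eq:bar2}
 \log\E\e^{(\eta'-Y)_+}=\E(\eta^*-\overline Y)_+ .
\end{equation}
Finally, with $\eta$ and its mark random again, put
$F_\Delta(y)=\P(\eta^*>y\mid\Delta)$, and let
\[
 \psi(p)=p-p\log p=\min_{u\ge0}\,(\e^{-u}+up),\qquad0<p\le1 .
\]

\begin{lem}\label{lem:interpolation}
For every $m$ and $\alpha>0$,
\begin{equation}\label{eq:P}
 h_m(\alpha)\ge\alpha\,\E\int_0^\infty\psi(F_\Delta(y))\dd y
 -\E\log\E_\zeta\e^{M'} .
\end{equation}
For $\delta=0$ the right side equals $W(\alpha)$.
\end{lem}

\begin{proof}
Fix $R>0$ and let $s\in[0,1]$. Take the points $\Pi_{s\alpha}$. For each
coordinate $j$ take an independent process of perturbed rewards with rate
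$(1-s)\alpha$ on $[0,R]$. The cost of $x$ is $|x|$ minus the sum, over all $j$,
of the rewards of coordinate $j$ that lie in $[0,x_j]$. Let $H_s$ be the least
cost of a vector that covers all points, and put
\[
 f(s)=-\E\log\E_\zeta\e^{-H_s}.
\]
Then $f(1)=mh_m(\alpha)$. At $s=0$ the coordinates decouple. As rewards are
nonnegative, $f(0)\ge-m\,\E\log\E_\zeta\e^{M'}$.

Let $c_j(\xi)\in[0,\xi]$ be the increase of $H_s$ under the extra constraint
$x_j\ge\xi$. A new point $(\xi_1,\dots,\xi_m)$ raises $H_s$ by
$\min_jc_j(\xi_j)$. A new reward $\eta'$ at position $\xi$ of coordinate $j$
lowers it by $(\eta'-c_j(\xi))_+$. Given everything except the signs, draw
independent copies of the sign vector from the law with density proportional to
$\e^{-H_s}$. Use the same copies to form $\overline c_j(\xi)$ for all $j$ and
$\xi$. Differentiating in the two intensities and using \eqref{eq:bar} and
\eqref{eq:bar2}, we get
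\[
 f'(s)=\alpha m\,\E\min_j\overline c_j(\xi_j)
 +\alpha\sum_{j=1}^m\int_0^R\E(\eta^*-\overline c_j(\xi))_+\dd\xi ,
\]
where the $\xi_j$ are independent exponential variables of mean $m$.

The function $\overline c_j$ is nonnegative and nondecreasing. Let $\ell_j(y)$
be the length of the interval $\{\xi\ge0\mid\overline c_j(\xi)\le y\}$, and set
\[
 u(y)=\frac1m\sum_j\ell_j(y),\qquad u_R(y)=\frac1m\sum_j\min\{\ell_j(y),R\}.
\]
Given the $\overline c_j$, the event $\min_j\overline c_j(\xi_j)>y$ has
probability $\e^{-u(y)}$. Given $\Delta$, the variable $\eta^*$ is independent
of the $\overline c_j$. Therefore
\[
 f'(s)=\alpha m\,\E\int_0^\infty\big(\e^{-u(y)}+u_R(y)F_\Delta(y)\big)\dd y .
\]
Either $u=u_R$ or $u_R\ge R/m$, so $\e^{-u}\ge\e^{-u_R}-\e^{-R/m}$. Hence the
integrand is at least $(\psi(F_\Delta(y))-\e^{-R/m})_+$. Integrating over $s$
and letting $R\to\infty$ proves \eqref{eq:P}.

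For $\delta=0$ we have $F_\Delta=F$ and $M'=M$. By \eqref{eq:fixed}, the right
side of \eqref{eq:P} is then $w(2+w)/b-w/b=w$.
\end{proof}

\subsubsection{Strict inequality above the critical value}

\begin{lem}\label{lem:strict}
If $\alpha>\alpha_c$, then $h(\alpha)>W(\alpha)$.
\end{lem}

\begin{proof}
Write the right side of \eqref{eq:P} as $A(\delta)-B(\delta)$, where
$B(\delta)=\E\log\E_\zeta\e^{M'}$. We expand both terms to second order in
$\delta$. Implied constants may depend on $\alpha$ and $\phi$.

\emph{Step 1: the term $A$.} We have $F_\Delta=F+\delta G$, where
\[
 G(y)=\E\Big[\int_{y-\zeta^*}^y\phi(\eta)\dd\eta\Bigm|\Delta\Big]
 =\phi(y)\,\E[\zeta^*\mid\Delta]+O(\sigma^2).
\]
The function $G$ is bounded and vanishes outside a fixed compact set. Thus $A$
has a bounded third derivative near zero, and
\[
 A'(0)=\alpha\,\E\int(w+by)G(y)\dd y,\qquad
 A''(0)=-\alpha\,\E\int\frac{G(y)^2}{F(y)}\dd y .
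\]
The variable $\Delta_2$ is exponential with mean one, and
$\P(\Delta_3\le2\sigma)=O(\sigma^2)$. If $\Delta_3>2\sigma$, then
$\zeta^*=\min\{\tilde\zeta_1,\Delta_2+\tilde\zeta_2\}$, and so
$\E[\zeta^*\mid\Delta]=-\frac14(2\sigma-\Delta_2)_++O(\sigma^2)$. It follows
that $\E G(y)^2=\phi(y)^2\sigma^3/6+O(\sigma^4)$, and
\begin{equation}\label{eq:A2}
 A''(0)=-\frac{\alpha\sigma^3}6\int\frac{\phi^2}F+O(\sigma^4).
\end{equation}

\emph{Step 2: the first derivative of $B$.} Condition on the positions and the
unperturbed rewards. Form $T(0)$ with the rewards $\eta_i+\sigma$, and let $N$
be the number of rewards in $[0,T(0)]$. Only these can affect $M'$. Marking one
of them changes $\log\E_\zeta\e^{M'}$ by at most $\sigma$. So the conditional
mean of this quantity is a polynomial in $\delta$ whose third derivative is
$O(N^3)$. Since $\E N^3<\infty$, we may expand $B$ with remainder
$O(\delta^3)$. The first two derivatives at zero are expected sums over single
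rewards and over ordered pairs, which the Mecke formula evaluates.

An additional reward $\eta$ at $\xi$ raises $M$ by $(\eta-c(\xi))_+$. By
\eqref{eq:bar2} with a constant $Y$,
\[
 B'(0)=\alpha\int\phi(\eta)\int_0^\infty
 \E\big[(\eta+\zeta^*-c(\xi))_+-(\eta-c(\xi))_+\big]\dd\xi\dd\eta .
\]
By \eqref{eq:fixed} we have $\int_0^\infty\E(z-c(\xi))_+\dd\xi=\int_0^z(w+by)\dd y$
for $z\ge0$. Hence $B'(0)=A'(0)$.

\emph{Step 3: the second derivative of $B$.} Two additional rewards
$\eta_1,\eta_2\ge0$ at positions $\xi_1,\xi_2$ with $c_i=c(\xi_i)$ raise $M$ by
\[
 g(\eta_1,\eta_2)=\max\{0,\ \eta_1-c_1,\ \eta_2-c_2,\
 \eta_1+\eta_2-\max\{c_1,c_2\}\}.
\]
With $\mathcal L(Y)=\log\E_\zeta\e^Y$, put
\[
 \Xi=\mathcal L\big(g(\eta_1+\zeta_1,\eta_2+\zeta_2)\big)
 -\mathcal L\big(g(\eta_1+\zeta_1,\eta_2)\big)
 -\mathcal L\big(g(\eta_1,\eta_2+\zeta_2)\big)
 +\mathcal L\big(g(\eta_1,\eta_2)\big).
\]
Then
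\begin{equation}\label{eq:B2}
 B''(0)=\alpha^2\int\Big(\iint\phi(\eta_1)\phi(\eta_2)\,\Xi
 \dd\eta_1\dd\eta_2\Big)\,\pi(\mathrm dc_1,\mathrm dc_2),
\end{equation}
where the measure $\pi$ is given by
$\pi([0,y_1]\times[0,y_2])=\E[\ell(y_1)\ell(y_2)]<\infty$. By
Lemma~\ref{lem:queue} and \eqref{eq:fixed}, its restriction to $(0,\infty)^2$
is $b^2\dd c_1\dd c_2$ plus the measure $2wb\dd c_1$ on the diagonal.

We evaluate the inner integral for $c_1\le c_2$. In this case
$g=\max\{0,\eta_1-c_1,\eta_1+\eta_2-c_2\}$. Outside the segment
\[
 \Sigma=\{(\eta_1,\eta_2)\mid\eta_1+\eta_2=c_2,\ 0\le\eta_1\le c_1\},
\]
the function $g$ is locally a function of $\eta_1$ plus a function of $\eta_2$.
So $\Xi=0$ at distance more than $2\sigma$ from $\Sigma$. In particular, only a
fixed bounded range of $(c_1,c_2)$ contributes to \eqref{eq:B2}, and the
following estimates are uniform in this range.

Insert $\mathcal L(Y)=\E_\zeta Y+\frac12\Var_\zeta Y+O(\sigma^3)$ into $\Xi$.
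The means, the variances and the remainders each cancel away from $\Sigma$. The
remainders are thus confined to an area $O(\sigma)$ and contribute
$O(\sigma^4)$. By a change of variables, the means contribute
\[
 \iint g(\eta_1,\eta_2)\prod_{i=1}^2
 \Big(\frac{\phi(\eta_i+\sigma)+\phi(\eta_i-\sigma)}2-\phi(\eta_i)\Big)
 \dd\eta_1\dd\eta_2=O(\sigma^4).
\]
The variances are $O(\sigma^2)$. At a cost of $O(\sigma^4)$ we may therefore
ignore a disk of radius $O(\sigma)$ around the endpoint $(c_1,c_2-c_1)$ of
$\Sigma$, and replace $\phi(\eta_2)$ by $\phi(c_2-\eta_1)$. Near the rest of
$\Sigma$ we have $g=z_+$ with $z=\eta_1+\eta_2-c_2$. A direct computation gives
\[
 \frac12\int_{-2\sigma}^{2\sigma}
 \big(\Var(z+\zeta_1+\zeta_2)_+-2\Var(z+\zeta_1)_+\big)\dd z
 =\frac12\Big(3-\frac{10}3\Big)\sigma^3=-\frac{\sigma^3}6 .
\]
So the inner integral in \eqref{eq:B2} is
$-\frac{\sigma^3}6\int_0^{c_1}\phi(\eta)\phi(c_2-\eta)\dd\eta+O(\sigma^4)$.
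The main term vanishes if $c_1=0$. Integrating against $\pi$, and using
symmetry for $c_1>c_2$, we obtain
\begin{equation}\label{eq:B3}
 B''(0)=-\frac{\alpha^2\sigma^3}6
 \Big(2b^2\int\phi\int y\phi+2wb\Big(\int\phi\Big)^2\Big)+O(\sigma^4).
\end{equation}

\emph{Step 4: the choice of $\phi$.} By Lemma~\ref{lem:interpolation}, Step~2,
\eqref{eq:A2} and \eqref{eq:B3},
\[
 h(\alpha)\ge w+\frac{\alpha\delta^2}{12}
 \big(\sigma^3\mathcal Q(\phi)+O(\sigma^4)\big)+O(\delta^3),
 \qquad
 \mathcal Q(\phi)=2\alpha b\int\phi\int(w+by)\phi-\int\frac{\phi^2}F .
\]
For $\phi_0(y)=(2+by)F(y)$ the three integrals equal $\e^{-w}/b$ times $3$,
$3w+4$ and $10$, respectively. Hence
\[
 \mathcal Q(\phi_0)=\frac{\e^{-w}}b\big(6w(3w+4)-10\big)
 =\frac{2\e^{-w}}b\,(3w-1)(3w+5).
\]
This is positive because $w>1/3$. By dominated convergence, some smooth cutoff
$\phi$ of $\phi_0$ with compact support in $(0,\infty)$ has
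$\mathcal Q(\phi)>0$. Choose $\sigma$ small, and then $\delta>0$ small.
\end{proof}

\subsection{The lower bound}

Let $\alpha<\alpha_c$, so that in particular $\alpha<1$. We construct a cover
whose expected cost is close to $wm$. Each point offers each coordinate a
reward, equal to the price of being covered by some other coordinate.

\subsubsection{Construction of a cover}

Let $R\in(0,\infty]$. Consider a bipartite graph of \emph{points} $p$ and
\emph{coordinates} $j$ with edge lengths $\xi_{pj}\le R$. Put independent
variables $\eta^0_{p\to j}$ with tail $F$ on the edges. Given the
\emph{messages} $\eta^k_{p\to j}$, let $S_j^k$ be the path \eqref{eq:S} with
the reward $\eta^k_{p\to j}$ at position $\xi_{pj}$ for each neighbor $p$ of
$j$. Let $c^k_{j\to p}$ be the value $c(\xi_{pj})$ for this path with the
reward of $p$ omitted. With $i$ ranging over the neighbors of $p$, define
\[
 \eta^{k+1}_{p\to j}=\min\Big\{R,\inf_{i\ne j}c^k_{i\to p}\Big\},\qquad
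 \eta^{k+1}_p=\min\Big\{R,\inf_ic^k_{i\to p}\Big\}.
\]

We first run this recursion with $R=\infty$ on a random rooted tree $\cT$,
using only messages directed towards the root. The levels of $\cT$ consist
alternately of points and coordinates, and the root may be of either kind. The
lengths of the edges from a vertex to its children form a Poisson process on
$(0,\infty)$, with rate $1$ for a point and rate $\alpha$ for a coordinate.

Suppose that the messages sent by one level of points are independent with tail
$q\e^{-y/\mu}$, where $q,\mu\in(0,1]$. For a point $p$ two levels higher, the
number of children $i$ with $c_{i\to p}\le y$ is Poisson with mean $\E\ell(y)$.
By Lemma~\ref{lem:queue}, the next message of $p$ has tail $q'\e^{-y/\mu'}$,
where
\begin{equation}\label{eq:map}
 \mu'=1-\alpha q\mu,\qquad q'=\exp\big(-\alpha q\mu^2/\mu'^2\big).
\end{equation}
The pair $(\e^{-w},1/b)$ is a fixed point of this map. So all messages on $\cT$
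have tail $F$.

\begin{lem}\label{lem:cover}
Let the root of $\cT$ be a point $p$. For all $k\ge1$ and $y>0$,
\[
 h(\alpha)\le w+by+\alpha\sqrt{2\,\P(\eta_p^{k+1}\ge\eta^k_p+y)} .
\]
\end{lem}

\begin{proof}
Fix $R<\infty$. Join each point $p$ of $\Pi_\alpha$ to those $j\le m$ for which
its $j$th coordinate $\xi_{pj}$ is at most $R$. Run the recursion on this
graph, and let
\[
 x_j=\max\{x\mid S_j^k(x)\ge\sup S_j^k-y\}\le R+y .
\]
We claim that $(x_1,\dots,x_m)$ covers every point $p$ that has a neighbor and
satisfies $\eta_p^{k+1}\le\eta_p^k+y$. Since $c^k_{j\to p}\le\xi_{pj}\le R$,
some neighbor $j$ has $c^k_{j\to p}=\eta_p^{k+1}$. Then
$c^k_{j\to p}\le\eta^k_{p\to j}+y$. If $S$ denotes the path $S_j^k$ without the
reward of $p$, this means that
\[
 \sup_{x\ge\xi_{pj}}S_j^k(x)=\sup S-c^k_{j\to p}+\eta^k_{p\to j}
 \ge\sup S-y\ge\sup_{x<\xi_{pj}}S_j^k(x)-y .
\]
So $x_j\ge\xi_{pj}$, as claimed.

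Cover each remaining point at cost $\min_j\xi_{pj}$, a variable with second
moment $2$. The Mecke formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:finite}
 h_m(\alpha)\le\E x_1+\alpha\sqrt{2\big(\e^{-R}
 +\P(\eta_p^{k+1}>\eta_p^k+y)\big)},
\end{equation}
where $p$ is an independent point added to $\Pi_\alpha$. Both terms are
determined by neighborhoods of bounded radius. Each possible edge is present
independently with probability $1-\e^{-R/m}$. By the usual Poisson
approximation for sparse random graphs, these neighborhoods, with their edge
lengths, converge in total variation as $m\to\infty$. The limit is the
neighborhood of the root of $\cT$ after all edges longer than $R$ are deleted.
So \eqref{eq:finite} holds for $h(\alpha)$, with both terms computed on the
truncated tree.

It remains to let $R\to\infty$. For $r\ge1$ and every $R$, a message
$\eta^r_{v\to j}$ is at most the length of the shortest edge from $v$ to a
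child in $\cT$. These lengths are independent exponential variables of mean
one. For $r=0$ use the initial messages themselves as bounds. Form the times
$T_j(z)$ with these bounds as rewards. They do not depend on $R$, and they are
integrable since $\alpha<1$.

The suprema that define $c^r_{j\to p}$ are attained in $[0,T_j(\xi_{pj})]$, so
they involve finitely many rewards. Moreover, $c^r_{j\to p}\le z$ forces
$\xi_{pj}\le T_j(z)$, which holds for only finitely many children $j$ of $p$.
By induction on $r$, each message therefore converges almost surely to its
value for $R=\infty$, and each path $S_j^r$ converges locally uniformly. If the
root is a coordinate $j$, then $x_j\le T_j(y)$. Since the limiting path is
upper semicontinuous, $\limsup_Rx_j$ is at most the value $\ell(y)$ of that
path. Fatou's lemma and \eqref{eq:fixed} finish the proof.
\end{proof}

\subsubsection{Convergence of the messages}

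\begin{lem}\label{lem:forget}
Let $\alpha<\alpha_c$ and $y>0$, and let the root of $\cT$ be a point $p$. Then
$\P(\eta_p^{k+1}\ge\eta_p^k+y)\to0$ as $k\to\infty$.
\end{lem}

\begin{proof}
Let $\cT_k$ be the tree, with its edge lengths, down to depth $2k$. Then
$\eta_p^k$ is a function of $\cT_k$ and of the messages $\eta^0$ sent by the
points $v$ at depth $2k$. We call these messages the inputs. The variable
$\eta^{k+1}_p$ is the same function of $\cT_k$ and of the messages $\eta^1$
sent by these points. The two families are independent of each other and of
$\cT_k$, and each consists of independent variables with tail $F$. Fix $z>0$
and let $I$ be the indicator of $\{\eta_p^k>z\}$. The Efron--Stein inequality
gives
\begin{equation}\label{eq:ES}
 \P(\eta_p^k\le z<\eta_p^{k+1})=\E\Var(I\mid\cT_k)
 \le\E\sum_v\P(I\ne I^v\mid\cT_k),
\end{equation}
where $I^v$ is obtained by setting the input at $v$ to zero.

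The formula
\[
 c(\xi)=\Big(\sup_{x<\xi}\big(S(x)-S(\xi)\big)
 -\sup_{x\ge\xi}\big(S(x)-S(\xi)\big)\Big)_+
\]
shows that $c(\xi)$ is nonincreasing in every reward. So $I$ is monotone in all
inputs, in a direction that depends only on the parity of $k$. Set each input
to zero independently with probability $\theta$, and call the resulting
indicator $I_\theta$. By monotonicity, for each finite set $V$ of inputs,
\[
 \big|\E[I_\theta-I\mid\cT_k]\big|
 \ge\theta(1-\theta)^{|V|-1}\sum_{v\in V}\P(I\ne I^v\mid\cT_k).
\]
By Fatou's lemma, the right side of \eqref{eq:ES} is at most the absolute value
of the derivative of $\E I_\theta$ at $\theta=0$.

Now $\E I_\theta=q_k\e^{-z/\mu_k}$, where $(q_k,\mu_k)$ is the $k$th iterate of
$((1-\theta)\e^{-w},1/b)$ under \eqref{eq:map}. In the variables
$(\log q,\log\mu)$, the Jacobian of \eqref{eq:map} at the fixed point is
\[
 -w\begin{pmatrix}1+2w&2+2w\\1&1\end{pmatrix}.
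\]
For the norm $\|(s_1,s_2)\|=\max\{|s_1|/2,|s_2|\}$, its operator norm is
$\max\{w(2+3w),3w\}=3w<1$. Hence the probability in \eqref{eq:ES} tends to zero
for each $z$. It is also at most $F(z)$. The event
$\{\eta_p^{k+1}\ge\eta_p^k+y\}$ lies in the union of the events
$\{\eta_p^k\le z<\eta_p^{k+1}\}$ over $z\in\frac y2\N$. So the claim follows by
dominated convergence.
\end{proof}

We can now complete the proof of Theorem~\ref{thm:limit}.
Lemmas~\ref{lem:h} and~\ref{lem:interpolation} show that $h$ is continuous and
strictly increasing, with $W(\alpha)\le h(\alpha)\le\alpha$. So $\Phi=\e^{-h}$
is a decreasing bijection onto $(0,1)$. For $\alpha<\alpha_c$, let $k\to\infty$
and then $y\to0$ in Lemma~\ref{lem:cover}. By Lemma~\ref{lem:forget} this gives
$h(\alpha)=W(\alpha)$, and continuity extends the equality to $\alpha_c$.
Lemma~\ref{lem:strict} covers $\alpha>\alpha_c$.

\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

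Put $m=2d$ and $L_0=\log(n/d)$, so that $\e\tau L_0=\e^\tau$. The letter $C$
denotes absolute constants. For bounded $n/d$ the theorem follows from
$\cE(n,d)\le1$, so we assume that $\tau$ exceeds a large absolute constant.
Since $\tau^2\le C\sqrt n$, Lemma~\ref{lem:poisson} shows that it suffices to
prove the estimate for $\E D_{n,d}$.

\subsection{The upper bound}

In a maximal empty open box, each face either lies on the boundary of the cube
or has a sample point in its relative interior. Let the box have volume $v/n$
and side lengths $\e^{-y_i}$. Sample points on a face orthogonal to direction
$i$ have intensity $v\e^{y_i}$ per unit of displacement of the face. Apply the
Mecke formula and integrate out the position of the box. We find that maximal
empty boxes have intensity
\[
 \e^{-v}\prod_{i=1}^d\Big(\delta_0(\mathrm dy_i)+2v\dd y_i
 +v^2(\e^{y_i}-1)\dd y_i\Big),
\]
where $\delta_0$ is the unit mass at zero. The three terms correspond to two,
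one or no faces on the boundary.

Let $v\ge t\ge m$. Then $\sum_iy_i\le L_0$, and $v^k\e^{-v}\le t^k\e^{-t}$ for
$0\le k\le m$. Insert the factor $\exp(s(L_0-\sum_iy_i))\ge1$ with
$s=1+m/L_0$, and integrate. This yields
\[
 \P(nD_{n,d}\ge t)\le\e^{-t+sL_0}
 \Big(1+\frac{2t}s+\frac{t^2}{s(s-1)}\Big)^d
 \le\e^{-t+L_0+m}\Big(1+\frac{tL_0}m\Big)^m .
\]
For $t=m\tau+r$ with $r\ge0$, the identity $\e\tau L_0=\e^\tau$ shows that the
right side is at most $\exp(L_0+m/\tau-r/2)$. Integrating over $r$ gives
\[
 n\,\E D_{n,d}\le m\tau+2L_0+2m/\tau+2 .
\]

\subsection{The lower bound}

By Lemma~\ref{lem:anchor} it is enough to consider $D^*_{n,m}$. Set
\[
 \theta=\tau-\frac{300}\tau,\qquad t=m\theta,\qquad L=\log\frac nt,\qquad
 \beta=\e^{-L/40},\qquad\Lambda=(\e\theta L)^m\e^{-t}.
\]
Since $L=L_0-\log(2\theta)$ and $L_0=\e^{\tau-1}/\tau$, we have, for large
$\tau$,
\begin{equation}\label{eq:Lambda}
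 \frac{\log\Lambda}m=\tau-\theta+\log\frac\theta\tau+\log\frac L{L_0}
 \ge\frac{288}\theta .
\end{equation}

\begin{lem}\label{lem:second}
We have $\P(D^*_{n,m}\ge t/n)\ge\e^{-3t\beta}/(CtL)$.
\end{lem}

\begin{proof}
This time we use the coordinates $-\log u$. The orthant $Q_x$ then has mass
$v(x)=n\e^{-|x|}$ under the intensity measure. Its $j$th face is the set where
$\xi_j=x_j$ and $\xi_i>x_i$ for $i\ne j$. Let $Z$ count the
$x\in[0,\infty)^m$ with $t\le v(x)\le t+1$ for which $Q_x$ is empty and each
face contains a point. By the Mecke formula, the monotonicity of $v\log(n/v)$
for $v<n/\e$, and Stirling's formula,
\[
 \E Z=\int_t^{t+1}\e^{-v}\frac{(v\log(n/v))^{m-1}}{(m-1)!}\dd v
 \ge\e^{-t-1}\frac{(tL)^{m-1}}{(m-1)!}\ge\frac\Lambda{CtL}.
\]
The Mecke formula also gives $\E Z^2\le\E Z\cdot\sup_x\E_xZ$. Under $\E_x$, the
sample consists of the Poisson process outside $Q_x$ and independent points
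$p_1,\dots,p_m$ on the faces. The vector $p_j-x$ has $j$th coordinate zero, and
its other coordinates are independent exponential variables of mean one. Since
$\P(Z>0)\ge(\E Z)^2/\E Z^2$, it suffices to show that
\begin{equation}\label{eq:palm}
 \E_xZ\le C\Lambda\e^{3t\beta}.
\end{equation}

Consider a candidate $x'=x+z$, and write $v=v(x)$ and $v'=v(x')$. With
$\rho=\e^{-|z_+|}$, the set $Q_x\cap Q_{x'}$ has mass $v\rho$, and
$Q_{x'}\setminus Q_x$ has mass $u=v'-v\rho$. Apply the Mecke formula once more,
and integrate out all coordinates of the point on the $j$th face of $Q_{x'}$
except the $j$th. This face then receives one of the following weights.
\begin{itemize}
\item[(a)] If the point is a Poisson point, the weight is $v'\dd z_j$ for
$z_j<0$ and $u\dd z_j$ for $z_j>0$.
\item[(b)] If the point is $p_j$, the weight is $\rho\,\delta_0(\mathrm dz_j)$.
\item[(c)] If the point is $p_k$ with $k\ne j$, the weight is $\rho\dd z_j$.
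This requires $z_k<0<z_j$.
\end{itemize}
Emptiness of $Q_{x'}$ gives a factor $\e^{-u}$. It gives a further factor
$1-\rho$ for each $k$ with $z_k<0$ such that $p_k$ is not used in (c). We split
the integral according to $\rho$.

\emph{Case 1: $\rho\ge1/2$.} Let $r\in\N$ satisfy $r-1\le u<r$. As
$v(1-\rho)\le u+1$, we have $1-\rho\le2r/t$. Hence $|z_+|=-\log\rho\le4r/t$ and
$|z_-|=\log(1+u/(v\rho))\le2r/t$. So we may insert the factor
$\e^{r/2}\prod_j\e^{-t|z_j|/12}\ge1$ and integrate each $z_j$ separately.

A face of type (b) contributes at most $1$. A face of type (a) contributes at
most $12r/t$ if $z_j>0$, and at most $2t\cdot(2r/t)\cdot(12/t)=48r/t$ if
$z_j<0$ and $p_j$ is unused. The other faces form disjoint ordered pairs
$(j,k)$ as in (c), where $k$ is of type (a). Such a pair contributes at most
$(12/t)\cdot24=288/t$. Summing over all sets of ordered pairs, we bound the
total by
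\[
 \sum_{r\ge1}\e^{1-r/2}\Big(1+\frac{60r}t\Big)^m\Big(1+\frac{288}t\Big)^{m^2}
 \le C\e^{288m/\theta}\le C\Lambda .
\]
Here we used $\theta\ge240$ and \eqref{eq:Lambda}.

In the remaining cases we use $\e^{-u}\le\e^{1-t+t\rho}$, and we bound the
total weight of a face by $(t+1+m\rho)\dd z_j+\rho\,\delta_0(\mathrm dz_j)$.

\emph{Case 2: $\beta\le\rho<1/2$.} If $\rho\ge\e^{-Y}$ with $Y\ge1$, then
$|z|\le2Y+1/t\le3Y$. Insert the factor $\e^{m-m|z|/(3Y)}\ge1$ and use
$t+1+m\le2t$. The face weights then have integral at most
$\e^m(1+12\theta Y)^m\le(13\e\theta Y)^m$ over this region. With
$Y=\log\theta$, the range $1/\theta\le\rho<1/2$ contributes at most
$\e^{1-t/2}(13\e\theta\log\theta)^m\le\e$. With $Y=L/40$, the range
$\beta\le\rho<1/\theta$ contributes at most
$\e^{1-t+m}(13\e\theta L/40)^m\le\e\Lambda$.

\emph{Case 3: $\rho<\beta$.} We have $x'\in[0,\infty)^m$ and $|x'|\le L$.
Inserting the factor $\e^{m-m|x'|/L}\ge1$, we bound the contribution by
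\[
 \e^{1-t+t\beta}\,\e^m\Big((t+1+m\beta)\frac Lm+\beta\Big)^m
 \le\e^{2+3t\beta}\Lambda .
\]
The three cases prove \eqref{eq:palm}.
\end{proof}

Now apply Lemma~\ref{lem:conc} in dimension $m$, with $\eps=t/n$ and
$K=\log(CtL)+3t\beta$. It gives
\[
 n\,\E D^*_{n,m}\ge t-2\sqrt{Km\theta^3}\ge m\tau-\frac{301\,m}\tau-\tau^4K .
\]
Here $K\le\log m+C\tau+3m\tau\beta$. We have
$\tau^4\log m\le\tau^4\sqrt m\le m/\tau+\tau^9$. Moreover, $\tau^6\beta\le C$
and $\tau^9\le CL_0\le C\log n$. Thus $\tau^4K\le C(m/\tau+\log n)$, and
Theorem~\ref{thm:uniform} is proved.

Finally, we deduce Corollary~\ref{cor}. Since $\cE(n,d)$ is nonincreasing in
$n$ and $\Phi$ is strictly decreasing, Theorem~\ref{thm:limit} gives
$N(\eps,d)/d\to2\alpha$ with $\alpha=\Phi^{-1}(\eps)$. The equation
$\e^{-W(x)}=\eps$ has the solution $x=\frac1\eps\log\frac1\eps$, and
$x\le\alpha_c$ exactly if $\eps\ge\e^{-1/3}$. This proves the inequality and
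identifies the case of equality.

Letting $d\to\infty$ in Theorem~\ref{thm:uniform} with $n/(2d)\to\alpha>3/2$
gives $\alpha\eps=\tau+O(1/\tau)$, where $\tau-\log\tau=1+\log\log(2\alpha)$.
As $\eps\to0$ we have $\alpha\to\infty$, and therefore
$\log(2\alpha)\sim\log\frac1\eps$. It follows that
$\tau=\log\log\frac1\eps+\log\log\log\frac1\eps+1+o(1)$, as claimed.

\section{Notes and remarks}\label{sec:notes}

The dispersion with respect to boxes goes back to Rote and Tichy \cite{RT96}.
The idea of removing a point with the nearest face, which we used in
Lemmas~\ref{lem:conc}, \ref{lem:h} and~\ref{lem:cover}, is the basis of the
dimension-dependent lower bound in \cite{HKKR20}. Logarithmic coordinates for
anchored boxes appear in \cite{LL22}. Dumitrescu and Jiang \cite{DJ13} counted
maximal empty boxes among random points in fixed dimension. Combining a weak
second moment estimate with concentration is an idea of Frieze \cite{Fr90}.

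In the language of spin glasses, $\e^{-W(\alpha)}$ is the replica symmetric
value, and replica symmetry is broken for $\alpha>\alpha_c$. Proving the
existence of a limit by interpolation is due to Guerra and Toninelli
\cite{GT02} and, for sparse random graphs, to Bayati, Gamarnik and Tetali
\cite{BGT13}. Lemma~\ref{lem:compare} is a version of this argument.
Lemma~\ref{lem:interpolation} adapts the bounds of Franz and Leone \cite{FL03}
and Panchenko and Talagrand \cite{PT04}, and \eqref{eq:bar} is the standard
identity for Ruelle's cascades. Perturbing such a bound in an unstable
direction is the strategy of Toninelli \cite{To02} and of Bartha, Sun and Zhang
\cite{BSZ19}. Our construction of a cover follows Aldous's approach to the
assignment problem \cite{Al01}, and Lemma~\ref{lem:forget} is a form of
endogeny in the sense of \cite{AB05}. Lambert's function also occurs for random
vertex covers and edge covers, see \cite{HW00,Wa09}. What makes the present
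problem solvable is Lemma~\ref{lem:queue}, which reduces the recursion for the
messages to the two-dimensional map \eqref{eq:map}.

The explicit formula covers ratios $n/d$ up to $2\alpha_c=0.930\ldots$ Just
beyond this value our bounds are still close. For example, $h$ is
$1$-Lipschitz, so $W(\frac12)<h(\frac12)\le\frac13+\frac12-\alpha_c$. This
gives
\[
 0.69<\lim_{d\to\infty}\cE(d,d)<0.71,
\]
whereas \cite{HKKR20} provides the lower bound $\cE(d,d)\ge1/\e$. An exact
description of $\Phi$ on $(\alpha_c,\infty)$ remains open.

Theorem~\ref{thm:uniform} and the lower bound in \eqref{eq:HKKR} together show
that $\cE(n,d)$ has order $(\log n+d\tau)/n$ for all $n\ge3d$. The theorem does
not identify the coefficient of $\log n$, which is why \eqref{eq:three} assumes
$d/\log n\to\infty$.

On the torus there are more test sets, so our lower bounds remain valid there.
The upper bounds use the boundary of the cube in an essential way, and we make
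no claim about their periodic analogues.

\end{document}
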